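# The Price of Learning to Forage Optimally

Claude

*Autonomous unpublished manuscript*

McNamara & Houston (1985) gave a simple rule which learns to exploit a constant patchy environment optimally. We ask how well any such rule can do when the patches form an arbitrary sequence, comparing its long term reward rate with the best rate attainable with foresight. We assume a fixed travel time $\tau$, finitely many patch types, and patches which deplete at least as quickly as a known reference curve of a regular form. In this model we find the exact trade-off between performance in constant environments and performance in the worst case. For example, suppose that all patches are empty by time $L$. The largest fraction of the best rate that any rule can guarantee is then $\tau/(\tau+L)$. For a rule which is asymptotically optimal in every constant environment it is $\tau/(\tau+2L)$. These limits apply even to randomized rules with unlimited memory. The original rule guarantees no positive fraction at all, but a version with one extra state variable attains every point of the trade-off.

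## Introduction

The marginal value theorem (Charnov, 1976) tells a forager when to leave a patch, provided that it knows the maximum long term reward rate $\gamma^*$. Ollason (1980) held that learning and optimal foraging exclude each other. McNamara & Houston (1985) replied with a rule which leaves each patch when the reward rate falls to the average obtained so far. In a constant environment this average tends to $\gamma^*$ (see also McNamara, 1985). For changing environments they proposed exponential weighting of the past, and argued that optimality is defined only once the process of change has been specified.

Much is now known about learning when a statistical model is given. Neely (2021) and Boursier et al. (2021) obtained optimal rates of convergence for closely related problems, and Neely (2024) gave a rule which adapts within any sufficiently long constant period. Kilpatrick & El Hady (2026) give a Bayesian account of learning about patches. Carmel & Ben-Haim (2005) consider the robustness of patch use to uncertainty.

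When no model of change is given, a rule can be compared with a decision maker who knows the future, as in competitive analysis (Sleator & Tarjan, 1985). Mannor & Shimkin (2008) showed that when actions take different amounts of time, the best rate in hindsight cannot in general be attained. This does not tell us whether the ability to learn makes the worst case worse. In one allocation problem, near-optimal performance on random input is incompatible with a good worst case (Mirrokni et al., 2012). For a broader class, one algorithm is asymptotically optimal on random input and also has the best worst-case ratio for that class (Balseiro et al., 2023). We know of no corresponding result for patch use.

We answer two questions: (a) how much can a forager guarantee, given its performance in constant environments? (b) Can a simple rule reach this limit?

## The Model Environment

The travel time is a constant $\tau>0$. Patches are described in terms of a reference curve $g(t)$. This is positive, continuous and non-increasing for $0\le t<L$, is zero thereafter, and has integral 1. We allow $L=\infty$. Let

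$$G(t)=\int_0^t g(v)\,dv,\qquad S(t)=1-G(t).$$

We assume that the relative rate of depletion $g(t)/S(t)$ is non-decreasing on $[0,L)$.

The reward rate on a patch is $r(t)=k(t)g(t)$, where $k$ is continuous, non-negative and non-increasing, with $k(0)>0$. The cumulative reward is $R(t)$, and we call $R(\infty)$ the *size* of the patch. A patch is *standard* if $k$ is constant. We use two examples.

(a) *Exponential reference:* $g(t)=e^{-t}$. The standard patches have $r(t)=ke^{-t}$, as in the examples of McNamara & Houston (1985).

(b) *Flat reference:* $g(t)=1/L$ for $t<L$. This admits every patch whose rate is continuous and non-increasing before $L$ and zero afterwards.

An *environment* is an infinite sequence of patches of finitely many types, fixed in advance. In a *constant environment* the types are drawn independently with fixed probabilities.

Let $t_n$ be the time spent on the $n$th patch, let $R_n$ be the reward obtained there, and let $T_n=t_n+\tau$. Given constants $R_0,T_0>0$, put

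$$Y_n=R_0+\dots+R_n,\qquad X_n=T_0+\dots+T_n,\qquad \gamma_n=Y_n/X_n.$$

The long term rate is $\underline\gamma=\liminf\gamma_n$. It is the supremum of the rates of expenditure that could be met for ever from some finite initial reserve. Let $\Gamma$ be the supremum of $\underline\gamma$ over all sequences of residence times, so that $\Gamma$ is the best rate with foresight. In a constant environment $\Gamma=\gamma^*$ with probability one.

A *rule* chooses a finite $t_n$ as a measurable function of the first $n$ patches and of a random seed which is independent of the environment. It may depend on $g$ and $\tau$. Our bounds therefore hold even if the animal sees the whole of each reward curve on arrival. The rule that we construct uses only the rewards actually experienced.

## Two Measures of Performance

The *efficiency* of a rule is the largest $\beta$ such that $\underline\gamma\ge\beta\gamma^*$ with probability one in every constant environment. Efficiency 1 is asymptotic optimality. The *guarantee* of a rule is the largest $c$ such that $E(\underline\gamma)\ge c\Gamma$ in every environment.

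Define

$$c(u)=\frac{\tau G(u)}{\tau+u},\tag{1}$$

and let $t^*$ be the smallest maximizer of $c$. This is the optimal residence time when all patches are standard and identical. Define $u_1$ by

$$G(u_1)=\frac{\tau g(0)}{1+\tau g(0)}.\tag{2}$$

For $u_1\le u\le t^*$ put $\lambda=S(u)/G(u)$, and define $\beta(u)$ by

$$\frac1{\beta(u)}=\sup_{0\le t<L}\left(1+\frac t\tau\right)\left(1-\lambda\frac{G(t)}{S(t)}\right).\tag{3}$$

Appendix 1 shows that $u_1<t^*$ and $\beta(u_1)=1$. It also shows that on $[u_1,t^*]$ both functions are continuous, with $c$ strictly increasing and $\beta$ strictly decreasing. Our main conclusions are as follows.

**(A)** *For each $u$ in $[u_1,t^*]$ there is a deterministic rule with efficiency at least $\beta(u)$ and guarantee at least $c(u)$.*

**(B)** *For each such $u$, every rule with efficiency at least $\beta(u)$ has guarantee at most $c(u)$. No rule has guarantee greater than $c(t^*)$. These bounds hold even if only standard patches occur.*

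The best guarantee of an asymptotically optimal rule is thus exactly $c(u_1)$. Compare an animal which learns nothing and always stays for time $t^*$. It collects at least a fraction $G(t^*)$ of the food, and at best a forager with foresight collects all of it in the travel time alone. Its guarantee is therefore $c(t^*)$. Asymptotic optimality always lowers the best guarantee, though by less than half (Appendix 1):

$$\tfrac12c(t^*)<c(u_1)<c(t^*).\tag{4}$$

For the flat reference $t^*=L$ and $u_1=\tau L/(\tau+L)$. Equations (1) and (3) give

$$c(u)=\frac{\tau u}{L(\tau+u)},\qquad \beta(u)=\frac{\tau u}{L\left(\sqrt{L+\tau}-\sqrt{L-u}\right)^2},$$

so that $c(u_1)=\tau/(\tau+2L)$ and $c(t^*)=\tau/(\tau+L)$. For the exponential reference with $\tau=1$ we have $\beta(u)=(1-e^{-u})(2+v)/(1+v)^2$, where $v+\ln(2+v)=u$. Table 1 gives some values.

**Table 1.** *The trade-off between efficiency and guarantee when $\tau=1$*

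| Reference | $u$ | Efficiency | Best guarantee |
|---|---|---|---|
| Exponential | 0.693 | 1 | 0.2953 |
| | 0.842 | 0.988 | 0.3090 |
| | 1.146 | 0.919 | 0.3178 |
| Flat, $L=9$ | 0.9 | 1 | 0.0526 |
| | 1.653 | 0.9 | 0.0692 |
| | 4.153 | 0.5 | 0.0895 |
| | 9 | 0.1 | 0.1 |

## The Learning Rule

Fix $u$ in $[u_1,t^*]$. If $u=L$ then $\beta(u)=c(u)$, and staying for time $L$ on every patch establishes (A). We may therefore take $u<L$, so that $\lambda>0$.

After time $t$ on a patch, the food remaining is at most

$$w(t)=r(t)S(t)/g(t)=k(t)S(t),$$

where we set $w(L)=0$. Besides $Y_n$ and $X_n$, the animal keeps an account $Q_n$ which sets food collected against food that may have been abandoned. Initially $Q_0=0$. Such accounts are familiar as virtual queues (Neely, 2010), and the idea of acting safely when a budget runs low is used by Wu et al. (2016).

On the $n$th patch, with $\gamma=\gamma_{n-1}$, the rule is as follows.

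(a) Let $\hat t$ be the first time at which both

$$r(t)\le\gamma\quad\text{and}\quad w(t)\le\lambda\gamma(\tau+t).\tag{5}$$

(b) If $Q_{n-1}\ge\gamma(\tau+u)$, the visit is *ordinary* and $t_n=\hat t$. Otherwise it is *cautious* and $t_n=\max(\hat t,u)$.

(c) The account becomes $Q_n=Q_{n-1}+\Delta_n$, where $\Delta_n=\Delta(t_n)$ and

$$\Delta(t)=R(t)-\gamma(t-u)^+-w(t)/\lambda.\tag{6}$$

Here $z^+=\max(z,0)$. When $u=u_1$, the first condition in (5) implies the second, because $w\le r/g(0)=\lambda\tau r$. Ordinary visits are then exactly those of McNamara & Houston's rule.

For $x>0$, let $\phi_n(x)=\max_t\{R(t)-x(\tau+t)\}$ on the $n$th patch. Appendix 2 establishes the following properties.

$$t_n>u\ \Rightarrow\ r(t)>\gamma\ \text{ for all } t<t_n.\tag{7}$$

$$\Delta_n\ge\Delta(\hat t)\ge R(\hat t)-\gamma(\tau+\hat t)\ge\phi_n\big(\gamma/\beta(u)\big).\tag{8}$$

$$Q_n\ge0.\tag{9}$$

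Appendix 3 uses them to show that the efficiency is at least $\beta(u)$. It also shows that if $u=u_1$ and the environment is constant, then with probability one only finitely many visits are cautious.

## Performance in an Arbitrary Environment

We complete the proof of (A) by showing that the guarantee is at least $c=c(u)$. Let $\kappa=1+\lambda=1/G(u)$. Primes refer to any other sequence of residence times, with the same $R_0$ and $T_0$.

*Part 1. A single patch*

Let $0\le\ell\le\gamma_{n-1}$. Then

$$R'_n-\ell t'_n\le R_n+w(t_n)-\ell(t_n-u)^+.$$

If $t_n\le u$ or $t'_n\ge t_n$, this follows from $R'_n\le R_n+w(t_n)$. In the remaining case (7) gives $R'_n-\ell t'_n\le R_n-\ell t_n$, which suffices.

By equation (6), $w(t_n)\le\lambda\{R_n-\ell(t_n-u)^+-\Delta_n\}$. Also $\tau/c=\kappa(\tau+u)$ and $c\le1$. Hence

$$R'_n-(\ell/c)T'_n\le\kappa(R_n-\ell T_n)-\lambda\Delta_n.\tag{10}$$

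*Part 2. A finite number of patches*

Suppose that $\gamma_n$ is the least of $\gamma_0,\dots,\gamma_n$. Take $\ell=\gamma_n$ and sum (10) over the first $n$ patches. Since $Y_n=\ell X_n$, $Q_n\ge0$ and $R_0\ge\ell T_0$,

$$\sum_{i=1}^n\{R'_i-(\ell/c)T'_i\}\le-\kappa(R_0-\ell T_0)\le-\{R_0-(\ell/c)T_0\}.$$

Thus $\gamma'_n\le\gamma_n/c$. It follows that, for every $n$,

$$\min_{m\le n}\gamma_m\ge c\,\min_{m\le n}\gamma'_m.\tag{11}$$

*Part 3. The long term rate*

Applying (11) with $t'_n=1$ for all $n$ shows that $\inf\gamma_n>0$. Patch sizes are bounded, so $X_n=Y_n/\gamma_n\le Cn$ for some constant $C$.

Take $0<\varepsilon<\underline\gamma$ and $\ell=\underline\gamma-\varepsilon$. Inequality (10) holds for all large $n$. Summing it and using (9) gives

$$Y'_n-(\ell/c)X'_n\le\kappa(\gamma_n-\ell)X_n+O(1).$$

For infinitely many $n$ we have $\gamma_n-\ell\le2\varepsilon$. Dividing by $X'_n\ge n\tau$ gives $\liminf\gamma'_n\le\ell/c+2\varepsilon\kappa C/\tau$. Letting $\varepsilon$ tend to zero, we obtain $\underline\gamma\ge c\Gamma$.

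## The Limits to Learning

We now prove (B). An efficient animal can be induced to abandon much of the food in a good season. If conditions then decline in stages, it must either linger on poor patches or see its share of the food fall still further.

Choose the unit of time so that $\tau=1$. We suppose that either

(i) $u=t^*$ and the rule is arbitrary, or

(ii) $u_1<u<t^*$ and the rule has efficiency strictly greater than $\beta(u)$.

In each case we show that the guarantee is at most $c(u)$. This is enough: if $u<t^*$ and the efficiency is at least $\beta(u)$, then (ii) holds for every slightly larger $u$, and $c$ is continuous.

Let $Z_n$ be $R_0$ plus the total size of the first $n$ patches. Let $y_n=Y_n/Z_n\le1$ be the animal's share. Fix $0<\delta<1/4$, and choose $H\ge1$ with $G(H)\ge1-\delta$. Choose integers $K>2/\delta^2$ and $N\ge(K+1)/\delta$. With $x_0$ as in Part 1, put

$$x_j=(\delta^2/H)^jx_0,\qquad j=1,\dots,N,$$

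and let $P_j$ be the standard patch of size $\delta x_j$.

*Part 1. A good season*

There is an $x_0$ in $(0,1)$, and there are standard patches $A$ and $B$ of size at least $x_0$, with the following property. Any finite sequence of $A,B,P_1,\dots,P_N$ can be followed by a further non-empty finite sequence of these types, a *good season*, such that

(a) every initial portion of the season has mean patch size at least $x_0$;

(b) at the end of the season $Z_n\ge x_0n$;

(c) in case (ii), at the end of the season $y_n\le G(u)$ with probability at least $1-1/N$.

The probability is over the seed, on which the season does not depend. In case (i), take $x_0=1/2$ and use patches of size 1. Case (ii) is proved in Appendix 4.

We call the animal *exposed* after $n$ patches if we are in case (i), or if $y_n\le G(u)$.

*Part 2. A decline*

A *stage of level $j$* consists of patches $P_j$, continued until the first $n$ for which $Z_n\le x_jn$. A *decline* is a succession of stages of strictly increasing level which follows a good season. Levels may be omitted.

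Consider a stage of level $j$ in a decline, comprising patches $m+1,\dots,n$. By the stopping condition,

$$Z_i>x_j(i-1)\qquad(m<i\le n).\tag{12}$$

The preceding season or stage ended with $Z_m\ge x_{j-1}m/2\ge x_jm/\delta$. Since $Z_m\le Z_n\le x_jn$, we have $m\le\delta n$. The stage contributes a fraction $\theta=\delta x_j(n-m)/Z_n$ of $Z_n$, and so $\delta/2\le\theta<\delta$.

Let $s$ be the mean residence time during the stage. Since $G$ is concave and $X_n\ge(n-m)(1+s)$,

$$y_n\le(1-\theta)y_m+\theta G(s),\qquad \gamma_n\le\frac{x_jy_n}{(1-\delta)(1+s)}.\tag{13}$$

We say that the animal *fails* the stage if

$$\gamma_n<\frac{c(u)+\delta}{1-\delta}\,x_j.\tag{14}$$

Suppose that it is exposed at the start and does not fail. By (13), $y_n\ge(c(u)+\delta)(1+s)$.

In case (ii), (13) also gives $y_n<G(u)+\delta$. Since $G(u)=c(u)(1+u)$, this forces $s\le u$, and so $c(s)\le c(u)$. In case (i) the last inequality holds for every $s$. Thus in both cases

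$$G(s)=c(s)(1+s)\le y_n-\delta.$$

Substituting in (13) gives

$$y_n\le y_m-\theta\delta\le y_m-\delta^2/2.$$

The animal remains exposed, and its share has fallen by at least $\delta^2/2$. An exposed animal therefore cannot complete $K$ successive stages without failing one.

*Part 3. Choosing the environment*

At the end of a good season, and for a given seed, call level $j$ *safe* if the animal would not fail the last stage of any decline ending at level $j$. An exposed animal has fewer than $K$ safe levels. Otherwise a decline through $K$ safe levels would contradict Part 2, since each initial part of a decline is itself a decline.

By Part 1(c), the expected number of safe levels is at most $K+1\le\delta N$. Hence some level is safe with probability at most $\delta$.

We build the environment in cycles. Each cycle starts with a good season. We then take the smallest level which is safe with probability at most $\delta$, and add a decline chosen uniformly at random from those ending at this level. None of these choices depends on the seed. Let $J$ be the largest level chosen infinitely often.

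Fix the outcome of our random choices. In each cycle of level $J$, that level is unsafe with probability at least $1-\delta$. By Fatou's lemma it is unsafe in infinitely many such cycles with probability at least $1-\delta$.

Now condition instead on the seed and the earlier cycles. If the chosen level is unsafe, the animal fails the last stage with probability at least $2^{-N}$. Lévy's extension of the Borel–Cantelli lemma states that, almost surely, an adapted sequence of events occurs infinitely often whenever the sum of their conditional probabilities given the past diverges (Williams, 1991, §12.15). We apply it to each of the $N$ levels. It follows that, with overall probability at least $1-\delta$, the animal fails infinitely many stages of level $J$.

By Fubini's theorem there is one fixed outcome of our choices for which this has probability at least $1-\delta$ over the seed. We take this outcome as the environment.

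*Part 4. The forager with foresight*

Levels greater than $J$ occur only finitely often. By Part 1(a), Part 1(b) and (12), we have $Z_n>x_J(n-1)$ for all large $n$.

Consider a forager which ignores $P_j$ for $j\ge J$ and stays for time $H$ on every other patch. Its total reward, including $R_0$, is at least $(1-\delta)(Z_n-\delta x_Jn)$. Each patch that it uses has size at least $\delta x_{J-1}=Hx_J/\delta$, so its time on patches is at most $\delta Z_n/x_J$. Its travel time is $n<Z_n/x_J+1$. Therefore

$$\Gamma\ge\frac{(1-\delta)^2}{1+\delta}\,x_J.\tag{15}$$

By (14) and (15), with probability at least $1-\delta$,

$$\frac{\underline\gamma}{\Gamma}\le\frac{(c(u)+\delta)(1+\delta)}{(1-\delta)^3}.$$

The ratio never exceeds 1 and $\delta$ is arbitrarily small, so (B) follows.

## The Earlier Rules

Appendix 5 applies the same method to the two rules of McNamara & Houston (1985).

**(C)** *The unweighted rule has guarantee zero.*

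**(D)** *As the weighting factor $\alpha$ tends to zero, the upper limit of the guarantee of the exponentially weighted rule is at most $\tau G(u_1)/(\tau+t^*)$. This is strictly less than $c(u_1)$.*

The unweighted rule fails because patches can deteriorate just fast enough to stay below its estimate, so that it refuses all of them. The weighted rule abandons food in good seasons, and then adapts to bad seasons and spends time on patches of little value. Table 2 compares the rules.

**Table 2.** *Guarantees when $\tau=1$*

| Rule | Exponential | Flat, $L=9$ |
|---|---|---|
| Unweighted | 0 | 0 |
| Weighted, $\alpha\to0$ | at most 0.2330 | at most 0.01 |
| Present rule with $u=u_1$ | 0.2953 | 0.0526 |
| Best possible with asymptotic optimality | 0.2953 | 0.0526 |
| Best possible for any rule | 0.3178 | 0.1 |

## Discussion

There is a precise sense in which Ollason (1980) was right to see a conflict between learning and optimality. In our model, an animal which learns every constant environment perfectly has a worse guarantee than one which leaves each patch after a suitable fixed time. More memory or better estimation cannot remove this cost. It arises because optimal behaviour in a good season involves abandoning food which would have been worth taking had the season been known to end.

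The unavoidable cost is less than a factor of two, whereas the loss of the original rule is unbounded. One extra state variable closes the gap. With $u=u_1$, the resulting animal eventually follows the original rule in any constant environment. Once it has refused enough food to run down its account, it stays for a minimum time even on patches below its average rate. Animals often stay longer than the marginal value theorem predicts (Nonacs, 2001), and it would be of interest to know whether this depends on how much they have previously refused.

The guarantee is a severe criterion. The environments which prove (B) have ever longer seasons and a wide range of patch sizes, and a forager which could exclude them might do better. We have also assumed a fixed travel time, and that change depends on the sequence of patches rather than on the time elapsed. We have not determined the trade-off when these assumptions are altered.

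## APPENDIX 1

### Properties of $c(u)$ and $\beta(u)$

Since $g/S$ is non-decreasing,

$$S(v+d)\le S(v)S(d),\qquad S(t)\le e^{-g(0)t},\qquad S(t)\le g(t)/g(0).\tag{A1.1}$$

On $[0,L)$ the derivative of $c$ has the sign of $g(t)(\tau+t)-G(t)$, which is continuous and non-increasing. Thus $c$ is strictly increasing on $[0,t^*]$, and

$$G(u)\le g(u)(\tau+u)\qquad(u\le t^*,\ u<L),\tag{A1.2}$$

with equality if $u=t^*<L$.

Let $\lambda_1=S(u_1)/G(u_1)=1/(\tau g(0))$. If $t^*<L$, then (A1.1) and (A1.2) give

$$S(t^*)/G(t^*)\le1/\{g(0)(\tau+t^*)\}<\lambda_1,$$

so that $u_1<t^*$. This also holds if $t^*=L$, because $G(u_1)<1$.

Write $b(\lambda)$ for the right side of equation (3). It is finite on the range considered and is a supremum of non-increasing affine functions of $\lambda$. It is therefore convex, non-increasing and continuous there. Taking $t=0$ shows that $b\ge1$.

By (A1.1), $G(t)/S(t)\ge g(0)t$, so $b(\lambda_1)\le\sup_t(1+t/\tau)(1-t/\tau)=1$. If $\lambda<\lambda_1$, the expression in (3) has positive derivative at $t=0$, so $b(\lambda)>1$. By convexity $b$ is strictly decreasing up to $\lambda_1$. As $\lambda$ is continuous and strictly decreasing in $u$, the stated properties of $\beta$ follow.

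Finally, (A1.1) gives $u_1\le\ln(1+\tau g(0))/g(0)<\tau$, so $c(u_1)>G(u_1)/2$. From $G(t)\le\min(1,g(0)t)$ we obtain $c(t^*)\le G(u_1)$. This proves (4).

## APPENDIX 2

### Properties of a Single Visit

We prove (7), (8) and (9). Put $b=1/\beta(u)$, and let $t(x)$ be the first time at which $r\le x$. The maximum defining $\phi_n(x)$ is attained at $t(x)$. The function $w$ is continuous and non-increasing, so each condition in (5), once true, remains true.

If $u\le t<L$ and $r(t)\le\gamma$, then by (A1.2)

$$w(t)\le\gamma\frac{S(u)}{g(u)}=\lambda\gamma\frac{G(u)}{g(u)}\le\lambda\gamma(\tau+u).\tag{A2.1}$$

The same bound is trivial at $t=L$. Hence

$$t(\gamma)\le\hat t\le t_n\le\max(t(\gamma),u),$$

which gives (7). In turn (7) implies

$$R_n-\gamma T_n\ge-\gamma(\tau+u).\tag{A2.2}$$

The function $\Delta$ is non-decreasing on $[0,\max(t(\gamma),u)]$, which gives the first inequality in (8). By (5) and (A2.1), $w(\hat t)\le\lambda\gamma\{\tau+\min(\hat t,u)\}$, which gives the second.

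If $\hat t=t(\gamma)$, the third inequality holds because $\phi_n(\gamma)\ge\phi_n(b\gamma)$. Otherwise $w(\hat t)=\lambda\gamma(\tau+\hat t)$ by continuity, and in particular $\hat t<L$. Let $v=t(b\gamma)$ and $d=\hat t-v>0$. Since $k$ is non-increasing, (A1.1) gives

$$R(\hat t)-R(v)\ge w(\hat t)\left(\frac{S(v)}{S(\hat t)}-1\right)\ge\lambda\gamma(\tau+\hat t)\frac{G(d)}{S(d)}.$$

Using equation (3) and the inequality $\tau(\tau+v+d)\le(\tau+v)(\tau+d)$, we find

$$R(\hat t)-\gamma(\tau+\hat t)\ge R(v)-\gamma(\tau+\hat t)\frac{b\tau}{\tau+d}\ge R(v)-b\gamma(\tau+v)=\phi_n(b\gamma).$$

This proves (8).

On an ordinary visit $Q_{n-1}\ge\gamma(\tau+u)$, while $\Delta_n\ge-\gamma(\tau+u)$ by (8) and (A2.2). On a cautious visit

$$\Delta_n\ge\Delta(u)=R(u)-k(u)G(u)\ge0.$$

Inequality (9) follows by induction.

## APPENDIX 3

### Learning in a Constant Environment

Fix $0<\ell<\beta(u)\gamma^*$. The variables $\xi_n=\phi_n(\ell/\beta(u))$ are bounded, independent and identically distributed. Their mean, which we write as $2\mu$, is positive because $\ell/\beta(u)<\gamma^*$. By the strong law, with probability one the quantities

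$$d_m=\sup_{n\ge m}\sum_{i=m+1}^n(\mu-\xi_i)$$

are finite and satisfy $d_m/m\to0$. We argue on this event.

Put $e_n=R_n-\gamma_{n-1}T_n$, so that $\gamma_n-\gamma_{n-1}=e_n/X_n$. Suppose that $\gamma_m,\dots,\gamma_{n-1}\le\ell$. For $m<i\le n$, (8) gives $\Delta_i\ge\xi_i$, and also $e_i\ge\xi_i$ if the visit is ordinary. If visit $j$ in this range is cautious, then by (9)

$$\ell(\tau+u)>Q_{j-1}\ge\sum_{i=m+1}^{j-1}\xi_i\ge\mu(j-1-m)-d_m.$$

There are thus at most $1+\{d_m+\ell(\tau+u)\}/\mu$ cautious visits in the range. On each of them $e_i\ge-\ell(\tau+u)$, by (A2.2). Hence, for a constant $C$,

$$\sum_{i=m+1}^n(e_i-\mu)\ge-C(1+d_m).\tag{A3.1}$$

The same bound holds for every earlier partial sum. Since $1/X_i$ decreases, summation by parts gives

$$\gamma_n\ge\gamma_m+\mu\sum_{i=m+1}^n\frac1{X_i}-\frac{C(1+d_m)}{X_m}.\tag{A3.2}$$

Suppose that $\gamma_n\le\ell$ for all $n\ge m$. By (A3.1) the partial sums of the $e_i$ tend to infinity, so there is a $j\ge m$ with $e_{j+1}+\dots+e_n\ge0$ for all $n>j$. Summation by parts gives $\gamma_n\ge\gamma_j>0$, and hence $X_n=O(n)$. The sum in (A3.2) then diverges, which is a contradiction.

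Thus $\gamma_n>\ell$ infinitely often. If an excursion to $\ell$ or below starts at $m$, then (A2.2) gives $\gamma_m\ge\ell\{1-(\tau+u)/X_m\}$. Since $X_m\ge m\tau$, (A3.2) shows that $\gamma_n\ge\ell-o(1)$ throughout the excursion, as $m\to\infty$. Therefore $\underline\gamma\ge\ell$, and the efficiency is at least $\beta(u)$.

Now let $u=u_1$. We have $R_n-\gamma^*T_n\le\phi_n(\gamma^*)$, and the right side has mean zero. Thus $\limsup\gamma_n\le\gamma^*$, and so $\gamma_n\to\gamma^*$. The same argument, with no cautious visits to count, gives this convergence for the unweighted rule in our model.

For $u=u_1$ we also have $\hat t=t(\gamma)$ and $w(\hat t)\le\lambda\gamma\tau$. Once $\gamma_{n-1}$ is within $\varepsilon$ of $\gamma^*$, it follows that

$$\Delta_n\ge\Delta(\hat t)\ge\phi_n(\gamma^*+\varepsilon)+(\gamma^*-\varepsilon)\min\{t(\gamma^*+\varepsilon),u\}.$$

Some patch type has $r(0)>\gamma^*$, so the right side has positive mean for small $\varepsilon$. Hence $Q_n\to\infty$, and only finitely many visits are cautious.

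## APPENDIX 4

### Construction of a Good Season

Here $\tau=1$, and the rule has efficiency $\beta$ with $\beta(u)<\beta\le1$. By equation (3) there is a $v$ in $(0,u)$ such that

$$G(u)<\beta p_0(1+v),\qquad\text{where}\quad p_0=\frac{G(u)-G(v)}{S(v)}.$$

We have $0<p_0<1$ and $p_0+(1-p_0)G(v)=G(u)$. Taking $p$ slightly less than $p_0$, we obtain

$$M:=p+(1-p)G(v)<\min\{G(u),\ \beta p(1+v)\}.$$

Put $x_0=(1-p)/2$. This determines the patches $P_j$, each of which has size less than 1.

Let $A$ have size $p/\eta$ and let $B$ have size $1-p$. Consider the constant environment in which $A$ has probability $\eta$, $B$ has probability $1-2\eta$, and each $P_j$ has probability $\eta/N$. The mean patch size $z$ tends to 1 as $\eta\to0$. Staying for time $\eta^{-1/2}$ on $A$ and ignoring the other types shows that

$$\gamma^*\ge q:=\frac{p\,G(\eta^{-1/2})}{1+\eta^{1/2}}.$$

Here $q<p$, and $q\to p$ as $\eta\to0$. Fix $\eta$ so small that

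$$p/\eta\ge1,\qquad z>x_0,\qquad M+\eta<zG(u),\qquad M+\eta<\beta q(1+v).\tag{A4.1}$$

Take any finite sequence of these types. With positive probability the constant environment begins with this sequence and continues in such a way that every initial portion of the continuation has mean size at least $x_0$. This is because a random walk with positive drift has a positive chance of never becoming negative.

By the strong law and Fubini's theorem we can fix one such continuation with two further properties. The types occur with their correct limiting frequencies, and $\underline\gamma\ge\beta q$ for almost every seed.

Let $ns_n$ be the total time spent on patches of type $B$ among the first $n$ patches. By concavity,

$$Y_n/n\le p+\eta+(1-p)G(s_n)+o(1),\qquad X_n/n\ge1+s_n.\tag{A4.2}$$

The function $\chi(s)=p+\eta+(1-p)G(s)-\beta q(1+s)$ is concave, with $\chi(0)>0>\chi(v)$. For $s\ge v$ it therefore satisfies

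$$\frac{\chi(s)}{1+s}\le\frac{\chi(v)}{1+v}<0.$$

If $s_n\ge v$ infinitely often, then (A4.2) gives $\underline\gamma<\beta q$. So for almost every seed $s_n<v$ for all large $n$. By (A4.1) and (A4.2), $y_n\le G(u)$ for all large $n$.

We also have $Z_n/n\to z>x_0$. Cutting off the continuation at a sufficiently large fixed $n$ gives a season with properties (a), (b) and (c).

## APPENDIX 5

### Guarantees of the Earlier Rules

Again take $\tau=1$. Both rules are deterministic, and we use the same construction for each.

Suppose that there is a finite set of standard patches, the smallest of size $\sigma$, with which any finite history can be continued so that $y_m\le y$ at some arbitrarily large $m$. With $\delta$ and $H$ as before, let $x=\delta\sigma/(2H)$, and let $P$ be the standard patch of size $\delta x$. Alternate two steps.

(a) Continue with the finite set until $y_m\le y$, taking $m$ large enough that $Z_m\ge\sigma m/2\ge xm/\delta$.

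(b) Supply $P$ until the first $n$ with $Z_n\le xn$.

The proofs of (13) and (15) apply with $x$ in place of $x_j$ and $x_J$. Suppose that the mean residence times in step (b) have lower limit at least $s_0$. Letting $\delta\to0$ shows that

$$\text{guarantee}\le y/(1+s_0).\tag{A5.1}$$

*The unweighted rule.* Write $c^*=c(t^*)$. Use the standard patch of size 1, together with the standard patches whose initial rates are $2^{-i}c^*$ for $i=1,\dots,I+1$.

First supply patches of size 1. The estimate tends to $c^*$ (Appendix 3), so we can stop at any large $m$ with $c^*/2\le\gamma_m\le2c^*$.

Then, as long as $\gamma_{n-1}\ge2^{-I-1}c^*$, supply the largest of the other patches whose initial rate does not exceed $\gamma_{n-1}$. Its size is at least $\gamma_{n-1}/(4g(0))$. The animal leaves at once, so $Y$ is unchanged and $X$ increases by 1.

By the end, $X$ has grown by a factor of at least $2^I$. The food refused is therefore at least

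$$\frac{Y_m}{4g(0)}\sum\frac1{X_{n-1}}\ge\frac{Y_mI\ln2}{4g(0)}.$$

We may take $y=4g(0)/(I\ln2)$ and $s_0=0$ in (A5.1). Letting $I\to\infty$ proves (C).

*The weighted rule.* This rule uses the threshold $\tilde\gamma_n=\tilde Y_n/\tilde X_n$, where

$$\tilde Y_n=R_n+e^{-\alpha T_n}\tilde Y_{n-1},\qquad\tilde X_n=T_n+e^{-\alpha T_n}\tilde X_{n-1}.$$

Thus

$$\tilde\gamma_n-\tilde\gamma_{n-1}=\phi_n(\tilde\gamma_{n-1})/\tilde X_n.\tag{A5.2}$$

Since $1/\alpha\le T/(1-e^{-\alpha T})\le1/\alpha+T$, we have $\liminf\tilde X_n\ge1/\alpha$. If eventually $T_n\le\bar T$, then also $\limsup\tilde X_n\le1/\alpha+\bar T$.

Fix $0<a<c^*$ and $\alpha\le1/4$. Let $\phi$ refer to the standard patch of size 1, so that $\phi(a)>0$. Supply this patch whenever the threshold is below $a$. Otherwise supply the standard patch with initial rate $a$, which is refused.

By (A5.2) the threshold crosses $a$ repeatedly, and eventually stays in $[a(1-2\alpha),\,a+2\alpha]$. From then on $T_n\le\bar T$, where $\bar T$ depends on $a$ but not on $\alpha$.

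Each patch of size 1 raises the threshold by at least $\phi(a)/\tilde X_n$. Each refusal lowers it by at most $(a+2\alpha)/\tilde X_n$. In the long run the number of refusals per patch of size 1 is therefore at least $\phi(a)/\{(a+2\alpha)(1+\alpha\bar T)\}$. Each refused patch has size $a/g(0)$, so

$$\limsup y_n\le\left(1+\frac{a\,\phi(a)}{g(0)(a+2\alpha)(1+\alpha\bar T)}\right)^{-1}.\tag{A5.3}$$

Letting first $\alpha$ and then $a$ tend to zero, the right side tends to $g(0)/(1+g(0))=G(u_1)$.

It remains to find $s_0$. If step (a) is long enough, step (b) always starts with $\tilde\gamma\le a+2\alpha$ and $\tilde X\le2/\alpha+\bar T$. Let $\gamma_P=\delta xc^*$ be the optimal rate on patches $P$ alone.

While $\tilde\gamma>\gamma_P$, residence times are at most $t^*$, so $\tilde X$ stays bounded. Also $\phi_n(\tilde\gamma)\le-(\tilde\gamma-\gamma_P)$. Once $\tilde\gamma\le\gamma_P$ it remains so. By (A5.2), $(\tilde\gamma-\gamma_P)^+$ falls geometrically, uniformly over the cycles.

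For every $t<t^*$ we have $G(t^*)-G(t)>c^*(t^*-t)$, and hence $g(t)>c^*$. The animal therefore stays for at least time $t$ on all but a bounded number of the patches in each run of $P$. The lengths of these runs tend to infinity, so we may take $s_0=t^*$. Statement (D) follows from (A5.1) and (A5.3).
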